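\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert {#1} \rVert}

\begin{document}

\title[The optimal depth of metastability]{The optimal depth of metastability for Robbins-Monro-type algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
From their quantitative Robbins-Siegmund theorem, Neri and Powell derive a rate of metastability for abstract Robbins-Monro-type algorithms. For bounded errors, accuracy $\varepsilon$ and failure probability $\lambda$, it iterates the counterfunction on the order of $(\lambda\varepsilon)^{-2}$ times. We ask how many iterations are needed in the worst case when a fixed waiting function may be applied between them. If the total multiplicative and additive errors are below $L>1$ and $M>1$, the answer is $\nu/\lambda$ up to an additive $1+1/\lambda$, where $\nu\log(\varepsilon\nu/M)=\log L$. For general moduli on the errors we find it up to a factor that tends to one as $\varepsilon\to0$ with $\lambda$ fixed, uniformly in the moduli. We then treat the Robbins-Monro algorithm in Hilbert space, with independent samples and observations that are mean-square Lipschitz at the root. If the observations have second moment at most $B$ near the root and the squared steps sum to at most $M$, the worst-case number is $\lfloor y\rfloor$, or possibly $y-1$ when $y$ is an integer. Here $y=MB/(\lambda\varepsilon)$ in general, but $y=\sqrt{MB/(\varepsilon\lvert\log(1-\lambda)\rvert)}$ for identically distributed samples and nonincreasing steps. Neither assumption alone gives the square root.
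\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The Robbins-Siegmund theorem \cite{RS} is commonly used to show that the squared distance $X_n$ from a stochastic algorithm to its target tends to zero. Neri and Powell gave a quantitative form of this argument in terms of metastability \cite{kohlenbach,tao}. We write $[n;m]:=\{n,\ldots,m\}$.

\begin{theorem}[Neri-Powell {\cite[Theorem 4.4]{NP}}]
\label{res:NP}
Let $(X_n)$, $(V_n)$, $(A_n)$, $(C_n)$ be nonnegative, integrable and adapted to $(\FF_n)$, and let $u_n\geq0$ be reals with
\begin{equation}
\label{eqn:RS}
\EE[X_{n+1}\mid\FF_n]\leq(1+A_n)X_n-u_nV_n+C_n.
\end{equation}
Let $K>\max\{1,\EE[X_0]\}$, and let $\rho,\sigma:(0,1)\to(1,\infty)$ be nonincreasing with
\[
\PP\Big(\prod_n(1+A_n)\geq\rho(\eta)\Big)<\eta\quad\mbox{and}\quad\PP\Big(\sum_nC_n\geq\sigma(\eta)\Big)<\eta
\]
for all $\eta$. Let $r$ be a rate of divergence for $(u_n)$, so that $\sum_{i=n}^{n+r(n,x)}u_i\geq x$, and let $\delta$ be a positive function such that $0<\alpha\leq X_n\leq R$ implies $V_n\geq\delta(\alpha,R)$. Then for all $\lambda,\varepsilon\in(0,1)$ and $g:\NN\to\NN$, some $n\leq\tilde f^{(d)}(0)$ satisfies
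\[
\PP\left(\exists k\in[n;n+g(n)]\,(X_k\geq\varepsilon)\right)<\lambda.
\]
Here $\tilde f(j):=j+\max\{g(j),\Psi(j)\}$ for an explicit $\Psi$ not depending on $g$, and the number $d$ of iterations has order
\[
\left(\frac{\rho(\lambda/16)\cdot(K+\sigma(\lambda/32))}{\lambda\varepsilon}\right)^2.
\]
\end{theorem}

When the counterfunction $g$ grows quickly, the size of this bound is governed by $d$. We call the least possible number of iterations the \emph{depth}, allowing an arbitrary fixed waiting function between iterations (Definition \ref{def:depth}). It bounds from below the number of evaluations of $g$ made by any rate of metastability, whatever its form.

In Section \ref{sec:abstract} we determine the worst-case depth under the hypotheses of Theorem \ref{res:NP}, up to a factor that tends to one as $\varepsilon\to0$ with $\lambda$ fixed. The convergence is uniform in $\rho$ and $\sigma$. For constant moduli $\rho\equiv L$ and $\sigma\equiv M$ the depth is within $1+1/\lambda$ of $\nu/\lambda$, where
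\[
\nu\log\frac{\varepsilon\nu}{M}=\log L,\qquad\mbox{so that}\qquad\frac M\varepsilon\leq\nu\leq\frac M\varepsilon+\log L.
\]
Thus the square disappears, $K$ disappears, and the factor $L^2$ becomes an additive term that is at most logarithmic in $L$. The lower bounds use $V_n=X_n$ and any prescribed sequence $u_n\to0$ with divergent sum.

In Section \ref{sec:RM} we ask the same question for the Robbins-Monro algorithm \cite{RM}, under second moment and mean-square Lipschitz conditions. Here we find the worst-case depth exactly, apart from an ambiguity of one in boundary cases. For $\lambda\leq1/2$ it has order $(\lambda\varepsilon)^{-1}$ in general. With i.i.d.\ samples and nonincreasing steps it has order $(\lambda\varepsilon)^{-1/2}$, the fourth root of the count in Theorem \ref{res:NP}. The reason is that a late excursion must be caused by one large observation. Well-separated excursions therefore draw on disjoint parts of both the step sequence and the noise distribution. Stochastic gradient descent on a one-dimensional quadratic is extremal.

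Counting iterations between waiting functions follows the analysis of mind changes by Kohlenbach and Safarik \cite{KS}. The exponent two in Theorem \ref{res:NP} is inherited from the bound for supermartingales in \cite{NPmart}. Neri, Pischke and Powell have since proved a finitary Robbins-Siegmund theorem \cite{NPPfluct}. They have also obtained direct rates, that is, depth zero, from further data that include a rate of convergence for $\sum\EE[C_n]$ \cite[Theorem 3.4]{NPPrates}. Our lower bounds concern the situation of Theorem \ref{res:NP}, where the size of the errors is known but their timing is not. We know of no earlier improvement of $d$ in that situation. The principle that a rare excursion comes from one big jump is classical; see \cite{LLZ,LLWW} for recent uses in stochastic approximation.

\section{The depth of metastable convergence}
\label{sec:depth}

Throughout, $\lambda,\varepsilon\in(0,1)$. An interval $[s;t]$ is \emph{bad} for a nonnegative process $(X_n)$ if
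\[
\PP\left(\exists k\in[s;t]\,(X_k\geq\varepsilon)\right)\geq\lambda.
\]
A \emph{chain} of length $N$ consists of intervals $[s_j;t_j]$ with $s_1\leq t_1\leq s_2\leq\ldots\leq t_N$, and it is bad if all of them are. We always put $t_0:=0$. A \emph{rate of metastability} for a class $\mathcal C$ of processes is a functional $\Gamma$ such that, for every process in $\mathcal C$ and every $g:\NN\to\NN$, some interval $[n;n+g(n)]$ with $n\leq\Gamma(g)$ is not bad.

\begin{definition}
\label{def:depth}
A \emph{waiting function} is a nondecreasing $h:\NN\to\NN$ with $h(n)>n$ for all $n$. Put $\hat g(n):=\max_{k\leq n}(k+g(k))$ and
\[
\Gamma_{h,d}(g):=(h\circ\hat g)^{(d)}(h(0)).
\]
The \emph{depth} $D(\mathcal C)$ at $(\lambda,\varepsilon)$ is the least $d$ such that $\Gamma_{h,d}$ is a rate of metastability for $\mathcal C$ for some waiting function $h$.
\end{definition}

For nondecreasing $g$, computing $\Gamma_{h,d}(g)$ takes $d$ evaluations of $g$. Rates of a different shape cannot do better.

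\begin{lemma}
\label{res:queries}
If a rate of metastability for $\mathcal C$ is given by a deterministic procedure that evaluates $g$ at no more than $d$ adaptively chosen points, then $d\geq D(\mathcal C)$.
\end{lemma}

\begin{proof}
For each $b$ there are finitely many lists of at most $d$ answers from $[0;b]$. Choose a waiting function such that $h(b)$ bounds every query or output that follows such a list, including the empty one. By induction, the query or output following $j$ answers is at most $\Gamma_{h,j}(g)$. So $\Gamma_{h,d}$ dominates the given rate.
\end{proof}

All our bounds on the depth come from the next lemma. The construction in (b) is a variant of \cite[Lemma 2.4]{NPmart}.

\begin{lemma}
\label{res:criteria}
Let $N\geq1$.
\begin{enumerate}[(a)]
\item Let $h$ be a waiting function. Suppose that for each process in $\mathcal C$ there are times $q(n)\in[n;h(n)]$ such that no chain of length $N$ with $s_j=q(t_{j-1})$ for all $j$ is bad. Then $\Gamma_{h,N-1}$ is a rate of metastability for $\mathcal C$.
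\item Suppose that for every waiting function $h$, some process in $\mathcal C$ has a bad chain of length $N$ with $s_j\geq h(t_{j-1})$ for all $j$. Then $D(\mathcal C)\geq N$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), take $s_j:=q(t_{j-1})$ and $t_j:=s_j+g(s_j)$. Then $s_j\leq\Gamma_{h,j-1}(g)$ by induction, and one of the first $N$ intervals is not bad.

For (b), fix $h$ and apply the hypothesis to $n\mapsto h(2n)$. Let $g(n):=t_j$ for the least $j$ with $n\leq s_j$, and let $g(n):=t_N$ for $n>s_N$. Then $g$ is nondecreasing and $\hat g(s_j)\leq2t_j$, so induction gives $\Gamma_{h,N-1}(g)\leq s_N$. But for every $n\leq s_N$, the interval $[n;n+g(n)]$ contains a member of the chain and is therefore bad.
\end{proof}

Let $\mathcal A=\mathcal A(K,\rho,\sigma,r,\delta)$ be the class of all processes $(X_n)$ that satisfy the hypotheses of Theorem \ref{res:NP} with these data. We use the following fact \cite[Theorem 3.2 and Corollary 3.3]{NP}. For such a process and any $\eta\in(0,1)$, each of the events $\sup_nX_n\geq\chi(\eta)$ and $\sum_nu_nV_n\geq\chi(\eta)$ has probability less than $\eta$, where
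\[
\chi(\eta):=\frac{10\cdot\rho(\eta/2)\cdot(K+\sigma(\eta/8))}{\eta}.
\]
Call a time $s$ \emph{$(\alpha,\eta)$-quiet} if $\PP(X_s\geq\alpha)\leq3\eta$.

\begin{lemma}
\label{res:quiet}
Let $\alpha,\eta\in(0,1)$, and let $h_{\alpha,\eta}$ be the least waiting function with
\[
h_{\alpha,\eta}(n)\geq n+r\left(n,\frac{\chi(\eta)}{\eta\cdot\delta(\alpha,\chi(\eta))}\right).
\]
Every process in $\mathcal A$ has an $(\alpha,\eta)$-quiet time in each interval $[n;h_{\alpha,\eta}(n)]$.
\end{lemma}

\begin{proof}
On an event $G$ with $\PP(G^c)<2\eta$, both $\sup X_k$ and $\sum u_kV_k$ are below $\chi(\eta)$. Hence
\[
\delta(\alpha,\chi(\eta))\sum_ku_k\,\PP(\{X_k\geq\alpha\}\cap G)\leq\chi(\eta).
\]
If the interval had no quiet time, the probabilities in this sum would exceed $\eta$ throughout the interval, contradicting the definition of $r$.
\end{proof}

By Lemma \ref{res:criteria} (a), to prove $D(\mathcal C)<N$ for $\mathcal C\subseteq\mathcal A$ it now suffices to find $\alpha,\eta$ for which no process in $\mathcal C$ has a bad chain of length $N$ with every $s_j$ being $(\alpha,\eta)$-quiet. To count excursions along a chain we use an exponential supermartingale of the kind found in \cite{freedman}.

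\begin{lemma}
\label{res:count}
Fix a chain of length $N$. Let $Z_n\in[0,1]$ and $\Delta_n\geq0$ be adapted and integrable, with $\EE[Z_{n+1}\mid\FF_n]\leq Z_n+\Delta_n$ for $n\geq s_1$. Let $J$ be the number of $j$ such that $Z_n=1$ for some $n\in[s_j;t_j]$, and put
\[
Y:=\sum_{j=1}^N\Big(Z_{s_j}+\sum_{n=s_j}^{t_j-1}\Delta_n\Big).
\]
Then $\EE[J]\leq\EE[Y]$, and $\EE[(1+\theta)^Je^{-\theta Y}]\leq1$ for every $\theta>0$.
\end{lemma}

\begin{proof}
Consider one interval $[s;t]$ of the chain, with contributions $J'$ and $Y'$ to $J$ and $Y$. For $n\geq s$, both
\[
Z_n-\sum_{i=s}^{n-1}\Delta_i\qquad\mbox{and}\qquad(1+\theta Z_n)\exp\Big(-\theta Z_s-\theta\sum_{i=s}^{n-1}\Delta_i\Big)
\]
are supermartingales, the second because $1+\theta Z_n+\theta\Delta_n\leq(1+\theta Z_n)e^{\theta\Delta_n}$. Stop them when $Z_n$ first equals $1$, or at $t$ if that is earlier. This gives $\EE[J']\leq\EE[Y']$ and $\EE[(1+\theta)^{J'}e^{-\theta Y'}\mid\FF_s]\leq1$. The first claim follows by summing. The second follows by successive conditioning, since $J'$ and $Y'$ are $\FF_t$-measurable.
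\end{proof}

\section{The depth of abstract stochastic algorithms}
\label{sec:abstract}

For $\ell\geq0$ and $m>0$, let $\nu=\nu(\ell,m)$ be the unique positive solution of $\nu\log(\nu/m)=\ell$. It is continuous and increasing in each argument. Put $w:=\log(\nu/m)\geq0$, so that $we^w=\ell/m$. Then
\begin{equation}
\label{eqn:nu}
\nu=me^w=\frac{\ell+e^wm}{1+w}\qquad\mbox{and}\qquad m\leq\nu\leq m+\ell.
\end{equation}
For $k>0$ we have $k<\nu$ if and only if $(m/k)e^{\ell/k}>1$. So $\nu$ measures how often one can climb from $0$ to $1$ by sharing out an additive budget $m$ and a multiplicative budget $e^\ell$ equally.

The matching Lyapunov functions are, for $w\geq0$,
\[
\varphi_w(x):=\begin{cases}e^wx/(1+w)&\mbox{if }0\leq x\leq e^{-w},\\ 1+(\log x)/(1+w)&\mbox{if }e^{-w}\leq x\leq1,\\ 1&\mbox{if }x\geq1.\end{cases}
\]

\begin{lemma}
\label{res:lyapunov}
Let $(X_n)\in\mathcal A$, $w\geq0$ and $Z_n:=\varphi_w(X_n/\varepsilon)$. Then $Z_n\leq\min\{1,e^wX_n/\varepsilon\}$, we have $Z_n=1$ exactly when $X_n\geq\varepsilon$, and
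\[
\EE[Z_{n+1}\mid\FF_n]\leq Z_n+\Delta_n\quad\mbox{for}\quad\Delta_n:=\frac{\log(1+A_n)+e^wC_n/\varepsilon}{1+w}.
\]
\end{lemma}

\begin{proof}
The first two claims are immediate. The function $\varphi_w$ is concave and nondecreasing, with $\varphi_w'(x)\leq e^w/(1+w)$ and $x\varphi_w'(x)\leq1/(1+w)$ for $x\neq1$. Thus for $x,a,c\geq0$,
\[
\varphi_w((1+a)x+c)\leq\varphi_w(x)+\frac{\log(1+a)+e^wc}{1+w}.
\]
Now apply the conditional Jensen inequality and (\ref{eqn:RS}).
\end{proof}

The case $w=0$ already gives an explicit replacement for the rate in Theorem \ref{res:NP}.

\begin{proposition}
\label{res:explicit}
A rate of metastability for $\mathcal A$ is $\Gamma_{h,d}$ with
\[
h:=h_{\varepsilon/2,\lambda/12}\quad\mbox{and}\quad d:=\left\lfloor\frac6\lambda\left(\frac{\sigma(\lambda/8)}{\varepsilon}+\log\rho(\lambda/8)\right)\right\rfloor.
\]
\end{proposition}

\begin{proof}
Let $b>1$ be the expression in round brackets. Take $w=0$ in Lemma \ref{res:lyapunov}, and let $T:=\inf\{n:\sum_{i\leq n}\Delta_i>b\}$, so that $\PP(T<\infty)<\lambda/4$. Consider a bad chain of length $N$ whose intervals start at $(\varepsilon/2,\lambda/12)$-quiet times.

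Let $U$ count the passages of $Z_{n\wedge T}$ from below $1/2$ to $1$ up to time $t_N$. Each interval of the chain contains such a passage with probability at least $\lambda/2$, so $\EE[U]\geq N\lambda/2$. As in Doob's upcrossing argument, bet one unit on the increments of $Z_{n\wedge T}$ from each visit below $1/2$ until the next visit to $1$. The gain is at least $(U-1)/2$, and its expectation is at most $b$. Hence $N\lambda/2\leq1+2b\leq3b$, so $N\leq d$. Lemmas \ref{res:criteria} (a) and \ref{res:quiet} finish the proof.
\end{proof}

This can be an improvement even for slowly growing $g$. Take constant steps and moduli, let $\delta$ depend only on its first argument, and let $g\equiv G\geq1$. As functions of $\lambda,\varepsilon,G$, the bounds of Theorem \ref{res:NP} and Proposition \ref{res:explicit} then have the respective orders
\[
\frac{G}{\lambda^2\varepsilon^2}+\frac{1}{\lambda^3\varepsilon^2\delta(\varepsilon/2)}\qquad\mbox{and}\qquad\frac{G}{\lambda\varepsilon}+\frac{1}{\lambda^3\varepsilon\,\delta(\varepsilon/2)}.
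\]
From now on we optimize only the depth, and accept larger waiting functions.

Call a pair $(\Pi,S)$ of $[1,\infty)$-valued random variables \emph{admissible} if $\PP(\Pi\geq\rho(\eta))<\eta$ and $\PP(S\geq\sigma(\eta))<\eta$ for all $\eta\in(0,1)$. Let $y_*$ be the supremum of all $y>0$ such that
\begin{equation}
\label{eqn:ystar}
\EE\left[\min\{y,\nu(\log\Pi,S/\varepsilon)\}\right]>\lambda y
\end{equation}
for some admissible pair. If a pair satisfies (\ref{eqn:ystar}) for $y$, it does so for all smaller positive $y$. The pair $(1,1)$ shows that $y_*\geq1/(\lambda\varepsilon)$. Also $y_*<\infty$, because the left side of (\ref{eqn:ystar}) is at most $\lambda y/2+\nu(\log\rho(\lambda/4),\sigma(\lambda/4)/\varepsilon)$.

\begin{theorem}[Depth of abstract stochastic algorithms]
\label{res:abstract}
The upper bounds below hold for all $K,r,\delta$. The lower bounds hold for all $K>1$, provided that $r$ is a rate of divergence for some nonnegative sequence $u_n\to0$ and $\delta(\alpha,R)\leq\alpha$ for all $\alpha,R$.
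\begin{enumerate}[(a)]
\item For all moduli $\rho,\sigma$,
\[
\max\{\tfrac12,1-\varepsilon\}\cdot y_*-1\leq D(\mathcal A)\leq\left(1+\frac{5\varepsilon^{1/3}}{1-\lambda}\right)y_*.
\]
\item If $\rho\equiv L$ and $\sigma\equiv M$, then with $\nu:=\nu(\log L,M/\varepsilon)$,
\[
\left\lfloor\frac{\lceil\nu\rceil-1}{\lambda}\right\rfloor\leq D(\mathcal A)\leq\left\lfloor\frac\nu\lambda\right\rfloor.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We start with the upper bounds. For a process in $\mathcal A$, the pair
\[
\Pi:=\prod_n(1+A_n),\qquad S:=\max\Big\{1,\sum_nC_n\Big\}
\]
is admissible. Suppose the process has a bad chain of length $N$ whose intervals start at $(\alpha,\eta)$-quiet times, where $\alpha:=\eta\varepsilon/\rho(\eta)$. The values of $N$ and $\eta$ will be chosen independently of the process. Let $J$ be the number of intervals in which $X_n\geq\varepsilon$ occurs, so that $\EE[J]\geq\lambda N$.

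For (b), take $w$ as in (\ref{eqn:nu}) for $\ell=\log L$ and $m=M/\varepsilon$. Then $w\leq\ell/m\leq\ell$, so the process of Lemma \ref{res:lyapunov} satisfies $\EE[Z_{s_j}]\leq4\eta$ and $\sum\Delta_n\leq\nu$. Lemma \ref{res:count} gives $\lambda N\leq\nu+4N\eta$. This is false for $N:=\lfloor\nu/\lambda\rfloor+1$ and small $\eta$.

For (a), put
\[
\theta:=\varepsilon^{1/3},\qquad\kappa:=1+4\theta+\frac{\theta}{1-\lambda},\qquad N:=\lfloor\kappa y_*\rfloor+1,\qquad\eta:=\frac1{20N}.
\]
Let $\nu$ and $w$ be as in (\ref{eqn:nu}) for $\ell:=\log\Pi$ and $m:=S/\varepsilon\geq\theta^{-3}$. The best parameter $w$ now depends on the whole trajectory, so we use the method of mixtures \cite{robbins}. For $i\in\NN$ let $Y_i$ be the variable of Lemma \ref{res:count} obtained from $\varphi_{i\theta}$. The count $J$ is the same for all $i$, and so
\[
\Xi:=\sum_{i=0}^\infty2^{-i-1}(1+\theta)^Je^{-\theta Y_i}\quad\mbox{satisfies}\quad\EE[\Xi]\leq1.
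\]
Since $\log\Xi\leq\Xi/e$, we have, simultaneously for all $i$,
\begin{equation}
\label{eqn:mixture}
J\log(1+\theta)\leq\theta Y_i+(i+1)+\Xi/e.
\end{equation}
We use this for $i:=\lfloor w/\theta\rfloor$. Then $i+1\leq e^w/\theta=\nu/(m\theta)\leq\theta^2\nu$. Moreover $e^w\leq\Pi$ and $(1+w)/(1+i\theta)\leq1+\theta$, so (\ref{eqn:nu}) gives
\[
Y_i\leq(1+\theta)\nu+F\quad\mbox{for}\quad F:=\sum_{j=1}^N\min\{1,\Pi X_{s_j}/\varepsilon\}.
\]
Each summand of $F$ is at most $\eta$ outside an event of probability at most $4\eta$, so $\EE[F]\leq5N\eta=1/4$. As $\theta/\log(1+\theta)\leq1+\theta/2$, inequality (\ref{eqn:mixture}) yields
\[
J\leq\Big(1+\frac\theta2\Big)\Big((1+2\theta)\nu+F+\frac{\Xi}{e\theta}\Big)\leq(1+4\theta)\nu+\frac32\Big(F+\frac{\Xi}{e\theta}\Big).
\]
The last term has expectation at most $1/\theta$. Since also $J\leq N$,
\begin{equation}
\label{eqn:upper}
\lambda N\leq\EE[\min\{N,(1+4\theta)\nu\}]+\theta^{-1}.
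\end{equation}

On the other hand $N/\kappa>y_*$, so $\EE[\min\{N,\kappa\nu\}]\leq\lambda N$. In particular, $\kappa\nu<N$ with probability at least $1-\lambda$. On that event
\[
\min\{N,\kappa\nu\}-\min\{N,(1+4\theta)\nu\}=\frac{\theta\nu}{1-\lambda}\geq\frac{\theta^{-2}}{1-\lambda}.
\]
Therefore $\EE[\min\{N,(1+4\theta)\nu\}]\leq\lambda N-\theta^{-2}$, which contradicts (\ref{eqn:upper}). Hence $D(\mathcal A)\leq\kappa y_*$, and the upper bound in (a) follows.

We turn to the lower bounds. Fix $N\geq1$, a waiting function $h$ and a bounded admissible pair $(\Pi,S)$. Let $\nu':=\nu(\log\Pi,S/\varepsilon)\geq1/\varepsilon$, and put
\[
k:=\min\{N,\lceil\nu'\rceil-1\},\qquad p:=\Pi^{1/k},\qquad c:=S/k.
\]
Then $1\leq k<\nu'$, so $pc>\varepsilon$. Let $U$ be uniform on $[1;N]$ and independent of the pair. For $j\in[1;N]$ let $I_j$ be the indicator of $(j+U)\bmod N<k$. Exactly $k$ of the $I_j$ equal $1$.

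Given $\gamma\in(0,1)$, choose $s_1\geq h(0)$ with $u_n\leq\gamma$ for all $n\geq s_1$, and put $t_j:=s_j+2$ and $s_{j+1}:=h(t_j)$. Define
\[
C_{s_j}:=X_{s_j+1}:=cI_j,\qquad A_{s_j+1}:=(p-1)I_j,\qquad X_{s_j+2}:=(p-\gamma)cI_j.
\]
Let all other $X_n,A_n,C_n$ vanish, let $V_n:=X_n$, and let every $\FF_n$ be generated by $\Pi,S,U$. Then (\ref{eqn:RS}) holds, $\prod(1+A_n)=\Pi$ and $\sum C_n=S$, so $(X_n)\in\mathcal A$. For every $j$,
\[
\PP(X_{t_j}\geq\varepsilon)=\frac1N\,\EE\left[k\cdot\mathbf 1_{\{(p-\gamma)c\geq\varepsilon\}}\right]\longrightarrow\frac{\EE[k]}N\qquad(\gamma\to0).
\]
By Lemma \ref{res:criteria} (b), $D(\mathcal A)\geq N$ whenever $\EE[k]>\lambda N$. If the pair is deterministic the limit is attained, and $k\geq\lambda N$ suffices.

For (b), take constants $\Pi<L$ and $S<M$ so close to $L$ and $M$ that $\lceil\nu'\rceil=\lceil\nu\rceil$, and let $N:=\lfloor(\lceil\nu\rceil-1)/\lambda\rfloor$. Then $k=\lceil\nu\rceil-1\geq\lambda N$.

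For (a), put $\beta:=\max\{1/2,1-\varepsilon\}$ and let $1\leq N<\beta y_*$. Some admissible pair satisfies (\ref{eqn:ystar}) with $y=N/\beta$. By truncation and monotone convergence it may be taken bounded. Since $\nu'\geq1/\varepsilon>1$, we have $\lceil\nu'\rceil-1\geq\beta\nu'$, and so $\EE[k]\geq\EE[\min\{N,\beta\nu'\}]>\lambda N$. Thus $D(\mathcal A)$ is at least every integer below $\beta y_*$.
\end{proof}

For fixed moduli, the multiplicative errors do not affect the leading term at all.

\begin{corollary}
Fix $\lambda$ and the data of $\mathcal A$, with $r,\delta$ as required for the lower bounds in Theorem \ref{res:abstract}. As $\varepsilon\to0$, the product $\varepsilon D(\mathcal A)$ converges to the unique $z>0$ with
\[
\int_0^1\min\{z,\sigma(\eta)\}\,d\eta=\lambda z.
\]
\end{corollary}

\begin{proof}
The function $y\mapsto\int_0^1\min\{1,\sigma(\eta)/y\}\,d\eta$ falls continuously from $1$ to $0$, and strictly so where it is below $1$. Hence $z$ is well defined. By (\ref{eqn:nu}),
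\[
S\leq\varepsilon\,\nu(\log\Pi,S/\varepsilon)\leq S+\varepsilon\log\Pi.
\]
For fixed $y$ and every $\eta$ we have $\EE[\min\{y,\varepsilon\log\Pi\}]\leq y\eta+\varepsilon\log\rho(\eta)$, so this expectation tends to zero uniformly over admissible pairs.

Next, the supremum of $\EE[\min\{y,S\}]$ over admissible pairs is $\int_0^1\min\{y,\sigma(\eta)\}\,d\eta$. Indeed, the decreasing rearrangement of $S$ is at most $\sigma$. Conversely, for $U$ uniform on $(0,1)$, take $S:=\max\{1,(1-\gamma)\sigma(U+\gamma)\}$ when $U+\gamma<1$ and $S:=1$ otherwise, and let $\gamma\to0$. It follows that $\varepsilon y_*\to z$, and Theorem \ref{res:abstract} (a) applies.
\end{proof}

\section{The depth of the Robbins-Monro algorithm}
\label{sec:RM}

The examples above choose their errors freely. We now consider the algorithm
\[
x_{n+1}=x_n-a_nH(x_n,\xi_n),\qquad X_n:=\norm{x_n-x^*}^2,
\]
in a separable real Hilbert space. Here $H$ is measurable, the steps $a_n\geq0$ are deterministic, and $x_0,\xi_0,\xi_1,\ldots$ are independent. Fix $K>1$ and $M,B,\Lambda>0$, together with $r$ and $\delta$. We assume $\EE[X_0]<K$ and, for all $n$ and $x$:
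\begin{enumerate}
\item[(R1)] $\EE\norm{H(x,\xi_n)}^2\leq B$ if $\norm{x-x^*}\leq1$;
\item[(R2)] $\EE\norm{H(x,\xi_n)-H(x^*,\xi_n)}^2\leq\Lambda\norm{x-x^*}^2$;
\item[(R3)] $\langle x-x^*,\EE[H(x,\xi_n)]\rangle\geq\delta(\alpha,R)$ if $0<\alpha\leq\norm{x-x^*}^2\leq R$;
\item[(R4)] $\sum a_n^2\leq M$, and $r$ is a rate of divergence for $(a_n)$.
\end{enumerate}
Let $\FF_n$ be generated by $x_0,\xi_0,\ldots,\xi_{n-1}$. Expanding the square gives (\ref{eqn:RS}) with
\[
u_n=a_n,\quad A_n=2\Lambda a_n^2,\quad C_n=2Ba_n^2,\quad V_n=2\langle x_n-x^*,\EE[H(x_n,\xi_n)\mid\FF_n]\rangle.
\]
So all these processes lie in one class $\mathcal A$ with constant moduli, and Lemma \ref{res:quiet} applies to them.

We require the following one-big-jump estimate, which is proved in Appendix \ref{app:jump}.

\begin{proposition}
\label{res:jump}
For each $\gamma\in(0,1/3)$ there is an $n_0$, depending only on $\gamma,\varepsilon,M,B,\Lambda,\delta$, with the following property. Suppose that (R1)--(R4) hold and $(a_n)$ is nonincreasing, and let
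\[
G_n:=\left\{a_n\norm{H(x^*,\xi_n)}\geq(1-3\gamma)\sqrt\varepsilon\right\}.
\]
Then for all $t\geq s\geq n_0$,
\[
\PP\left(\exists n\in[s;t]\,(X_n\geq\varepsilon)\right)\leq\PP\Big(\bigcup_{n=s}^{t-1}G_n\Big)+\EE[\min\{1,X_s/\varepsilon\}]+\gamma.
\]
\end{proposition}

We distinguish four classes of processes satisfying the assumptions above, and attach a function $y(Q)$ to each. Write $\bar\lambda:=-\log(1-\lambda)$.
\[
\renewcommand{\arraystretch}{1.6}
\begin{array}{l|c|c}
y(Q)&\mbox{arbitrary steps}&\mbox{nonincreasing steps}\\ \hline
\mbox{independent }(\xi_n)&Q/\lambda&Q/\bar\lambda\\
\mbox{i.i.d.\ }(\xi_n)&Q/\lambda&\sqrt{Q/\bar\lambda}
\end{array}
\]

\begin{theorem}[Depth of the Robbins-Monro algorithm]
\label{res:RM}
Let $\mathcal R$ be one of the four classes, and let $Q:=MB/\varepsilon$.
\begin{enumerate}[(a)]
\item For all $K,\Lambda,r,\delta$ we have $D(\mathcal R)\leq\lfloor y(Q)\rfloor$.
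\item Let $\mu,c>0$ satisfy $\mu^2<\min\{B,\Lambda,1/M\}$ and $2c^2<M$. If $\delta(\alpha,R)=\mu\alpha$ and $r$ is a rate of divergence for $(c/(n+1))$, then
\[
D(\mathcal R)\geq\lceil y(Q')\rceil-1\quad\mbox{for}\quad Q':=\frac{(M-2c^2)(B-\mu^2)}{\varepsilon}.
\]
This holds already for $H(x,\xi)=\mu x+\xi$ on $\RR$, with $x_0=x^*=0$.
\end{enumerate}
Consequently the maximum of $D(\mathcal R)$ over $r$ and $\delta$ is $\lfloor y(Q)\rfloor$ if $y(Q)$ is not an integer, and is $y(Q)$ or $y(Q)-1$ if it is.
\end{theorem}

\begin{proof}
The last statement follows from (a) and (b) by taking $\mu$ and $c$ small.

For (a), let $N:=\lfloor y(Q)\rfloor+1$. Suppose first that the steps are arbitrary, and put $Z_n:=\min\{1,X_n/\varepsilon\}$. Then
\[
\EE[Z_{n+1}\mid\FF_n]\leq Z_n+Ba_n^2/\varepsilon.
\]
This follows from (R1) and (R3) when $X_n<\varepsilon$, and is trivial otherwise. By Lemma \ref{res:count}, a bad chain of length $N$ whose intervals start at $(\eta\varepsilon,\eta)$-quiet times would give $\lambda N\leq Q+4N\eta$. This is false for small $\eta$.

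Now let the steps be nonincreasing, so that $0<a_n^2\leq M/(n+1)$. Fix $0<\gamma<\lambda/6$ and put $z:=1-3\gamma$. Take $n_0$ from Proposition \ref{res:jump}, enlarged so that $Q/(z^2(n_0+1))\leq\gamma$. Let $q(n)$ be the first $(\gamma\varepsilon,\gamma)$-quiet time that is at least
\[
\max\{n,\ n_0,\ Qn/(\gamma z^2)\}.
\]
By Lemma \ref{res:quiet}, one waiting function bounds $q$ for the whole class. Suppose there is a bad chain of length $N$ with $s_j=q(t_{j-1})$. Put $\zeta_n:=\norm{H(x^*,\xi_n)}^2$ and
\[
I_j:=\left(\frac{z^2\varepsilon s_j}{M},\frac{Bt_j}{\gamma}\right],\qquad m_j:=\sum_{n=s_j}^{t_j-1}a_n^2,\qquad v_j:=\sup_n\EE\left[\zeta_n\mathbf 1_{\{\zeta_n\in I_j\}}\right].
\]
The real intervals $I_j$ are pairwise disjoint by the choice of $q$. Also $\sum m_j\leq M$ and $v_j\leq B$.

Let $s_j\leq n<t_j$. On $G_n$ we have $\zeta_n\geq z^2\varepsilon/a_n^2>z^2\varepsilon s_j/M$. By Markov's inequality, the probability that $\zeta_n>Bt_j/\gamma$ for some $n<t_j$ is at most $\gamma$. The events $G_n\cap\{\zeta_n\in I_j\}$ are independent, and their probabilities satisfy
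\[
p_n\leq\frac{a_n^2v_j}{z^2\varepsilon}\leq\gamma.
\]
In particular $1-p_n\geq e^{-p_n/(1-\gamma)}\geq e^{-p_n/z}$. Since $\EE[\min\{1,X_{s_j}/\varepsilon\}]\leq4\gamma$, Proposition \ref{res:jump} gives
\[
\lambda\leq6\gamma+1-\exp\left(-\frac{m_jv_j}{z^3\varepsilon}\right).
\]
Thus $m_jv_j\geq\varepsilon\lambda_\gamma$ for every $j$, where $\lambda_\gamma:=-z^3\log(1-\lambda+6\gamma)>0$. Summing over $j$ gives $N\lambda_\gamma\leq Q$.

If the samples are identically distributed, the disjointness of the $I_j$ also gives $\sum v_j\leq B$. By the Cauchy-Schwarz inequality,
\[
N\sqrt{\varepsilon\lambda_\gamma}\leq\sum_{j=1}^N\sqrt{m_jv_j}\leq\sqrt{MB},
\]
that is, $N^2\lambda_\gamma\leq Q$. As $\lambda_\gamma\to\bar\lambda$ when $\gamma\to0$, in both cases a small $\gamma$ contradicts $N>y(Q)$. Part (a) follows from Lemma \ref{res:criteria} (a).

For (b), put $M':=M-2c^2$ and $B':=B-\mu^2$. Take $H(x,\xi):=\mu x+\xi$ and $x_0=x^*=0$. We will choose symmetric $\xi_n$ with $\EE[\xi_n^2]\leq B'$, and steps
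\[
a_n:=\max\{b_n,c/(n+1)\}\quad\mbox{with}\quad\sum b_n^2\leq M'.
\]
Every such choice satisfies (R1)--(R4) and $\mu a_n\leq1$. Summing the inequality $\EE[x_{n+1}^2]\leq(1-\mu a_n)\EE[x_n^2]+Ba_n^2$ gives
\begin{equation}
\label{eqn:energy}
\sum_na_n\EE[x_n^2]\leq MB/\mu.
\end{equation}
Moreover, for any $\tau>\sqrt\varepsilon$,
\begin{equation}
\label{eqn:kick}
a_n|\xi_n|\geq\tau\ \mbox{ and }\ |x_n|\leq\tau-\sqrt\varepsilon\quad\mbox{imply}\quad X_{n+1}\geq\varepsilon.
\end{equation}
Fix a waiting function $h$ and an integer $N$ with $1\leq N<y(Q')$. In each case we build a chain as in Lemma \ref{res:criteria} (b).

\emph{Arbitrary steps.} Choose $\tau>\sqrt\varepsilon$ and $p\in(\lambda,1)$ with $Np\tau^2\leq M'B'$. Let the $\xi_n$ be i.i.d., equal to $\pm\sqrt{B'/p}$ with probability $p/2$ each and to $0$ otherwise. Put $b_n:=\sqrt{M'/N}$ at times $s_1,\ldots,s_N$ and $b_n:=0$ elsewhere, and let $t_j:=s_j+1$.

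The times are chosen in turn. Apply (\ref{eqn:energy}) to the process in which only $b_{s_1},\ldots,b_{s_{j-1}}$ are nonzero. It shows that $\liminf\EE[x_n^2]=0$, so some $s_j\geq h(t_{j-1})$ satisfies
\[
\PP(|x_{s_j}|\leq\tau-\sqrt\varepsilon)\geq\lambda/p.
\]
Changing the steps from time $s_j$ onwards does not affect $x_{s_j}$. By independence and (\ref{eqn:kick}), the interval $[s_j;t_j]$ is bad. This covers both classes in the first column.

\emph{Nonincreasing steps, i.i.d.\ samples.} Choose $\tau>\sqrt\varepsilon$ and $p>\bar\lambda$ with $N^2p\tau^2\leq M'B'$. Put $s_j:=h(t_{j-1})$, where $t_j>\max\{s_j,Np\}$ is specified below. Define
\[
b_n:=\beta_j:=\sqrt{\frac{M'}{Nt_j}}\quad\mbox{for }t_{j-1}\leq n<t_j,
\]
and $b_n:=0$ for $n\geq t_N$. Then $\sum b_n^2\leq M'$ and $(a_n)$ is nonincreasing. Let the $\xi_n$ be i.i.d.\ and symmetric, with $|\xi_n|=\tau/\beta_j$ with probability $p/t_j$ for each $j\in[1;N]$, and $\xi_n=0$ otherwise. Each $j$ contributes $Np\tau^2/M'$ to the variance, so $\EE[\xi_n^2]\leq B'$.

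By (\ref{eqn:kick}) and the independence of $x_n$ and $\xi_n$, the probability that $X_n\geq\varepsilon$ somewhere in $[s_j;t_j]$ is at least
\[
1-\Big(1-\frac p{t_j}\Big)^{t_j-s_j}-\frac p{t_j}\sum_{n=s_j}^{t_j-1}\PP(|x_n|>\tau-\sqrt\varepsilon).
\]
Since $a_n\geq\beta_j$ in this range, Chebyshev's inequality and (\ref{eqn:energy}) bound this from below by
\[
1-\Big(1-\frac p{t_j}\Big)^{t_j-s_j}-\frac{pMB}{\mu(\tau-\sqrt\varepsilon)^2}\sqrt{\frac{N}{M't_j}}.
\]
This expression does not involve $t_{j+1},\ldots,t_N$, and it tends to $1-e^{-p}>\lambda$ as $t_j\to\infty$. So $t_1,\ldots,t_N$ can be chosen in turn to make every interval bad.

\emph{Nonincreasing steps, independent samples.} Repeat the last construction with $\tau>\sqrt\varepsilon$ and $p>\bar\lambda$ satisfying only $Np\tau^2\leq M'B'$. For $t_{j-1}\leq n<t_j$, keep the atoms $\pm\tau/\beta_j$ of $\xi_n$ and move all other mass to $0$. Put $\xi_n:=0$ for $n\geq t_N$. Then again $\EE[\xi_n^2]\leq B'$, and the estimate for each interval is unchanged.
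\end{proof}

The steps in these examples depend on the waiting function, and this cannot be avoided. If a rate of convergence for $\sum a_n^2$ is added to the data, Lemma \ref{res:count} applied from a late quiet time gives depth zero. Theorem \ref{res:RM} thus measures the cost of knowing only a bound on this series, which is the information that Theorem \ref{res:NP} uses.

\appendix

\section{Proof of Proposition \ref{res:jump}}
\label{app:jump}

We use a high power of the norm, truncated so that second moments suffice to control it. For an integer $k\geq2$ and $0<z\leq1$, let $f_z(x):=\min\{z,\norm x\}^{2k}$.

\begin{lemma}
\label{res:taylor}
If $\norm x<z$, then for every $v$,
\[
f_z(x+v)\leq\norm x^{2k}+2k\norm x^{2k-2}\langle x,v\rangle+2k^2z^{2k-2}\norm v^2.
\]
\end{lemma}

\begin{proof}
Let $P(u)$ be the right side with $uv$ in place of $v$. While $\norm{x+uv}\leq z$, the second derivative of $u\mapsto\norm{x+uv}^{2k}$ is at most $4k^2z^{2k-2}\norm v^2$. Taylor's theorem gives $\norm{x+uv}^{2k}\leq P(u)$ for such $u$, which settles the case $\norm{x+v}\leq z$. Otherwise $\norm{x+u_0v}=z$ for some $u_0\in(0,1)$. Then $P(0)<z^{2k}\leq P(u_0)$, and convexity of $P$ gives $P(1)\geq z^{2k}=f_z(x+v)$.
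\end{proof}

\begin{proof}[Proof of Proposition \ref{res:jump}]
Translate $x^*$ to $0$ and divide the iterates and $H$ by $\sqrt\varepsilon$. This preserves (R1)--(R4), with $B/\varepsilon$ in place of $B$ and $\delta(\varepsilon\alpha,\varepsilon R)/\varepsilon$ in place of $\delta(\alpha,R)$. So we may assume $x^*=0$ and $\varepsilon=1$. Choose $k\geq2$, $\alpha\in(0,\gamma]$ and then $n_0$ such that
\[
2k^2(1-\gamma)^{2k-2}B\leq\frac{\gamma}{2M},\qquad\frac{\Lambda\alpha^2}{\gamma^2}\leq\frac{\gamma}{2M},\qquad\sqrt{\frac{M}{n_0+1}}\leq\frac{\alpha^{2k-2}\delta(\alpha^2,1)}{kB}.
\]
We claim that for $n\geq n_0$,
\begin{equation}
\label{eqn:killed}
\EE[f_1(x_{n+1})\mathbf 1_{G_n^c}\mid\FF_n]\leq f_1(x_n)+\gamma a_n^2/M.
\end{equation}
If $\norm{x_n}\geq1$ this is trivial. If $\alpha\leq\norm{x_n}<1$, then Lemma \ref{res:taylor} with $z=1$, (R1) and (R3) give
\[
\EE[f_1(x_{n+1})\mid\FF_n]\leq f_1(x_n)-2k\alpha^{2k-2}\delta(\alpha^2,1)a_n+2k^2Ba_n^2\leq f_1(x_n),
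\]
where the last step uses $a_n\leq\sqrt{M/(n_0+1)}$.

Suppose finally that $\norm{x_n}<\alpha$, and let
\[
E_n:=\{a_n\norm{H(x_n,\xi_n)-H(0,\xi_n)}\geq\gamma\}.
\]
By (R2), $\PP(E_n\mid\FF_n)\leq\Lambda\alpha^2a_n^2/\gamma^2\leq\gamma a_n^2/(2M)$. Outside $G_n\cup E_n$ we have $\norm{x_{n+1}}<\gamma+(1-3\gamma)+\gamma=1-\gamma$, and therefore
\[
f_1(x_{n+1})\mathbf 1_{G_n^c}\leq f_{1-\gamma}(x_{n+1})+\mathbf 1_{E_n}.
\]
Apply Lemma \ref{res:taylor} with $z=1-\gamma$. The linear term has nonpositive conditional expectation by (R3), so (R1) and the choice of $k$ give
\[
\EE[f_{1-\gamma}(x_{n+1})\mid\FF_n]\leq f_1(x_n)+\gamma a_n^2/(2M).
\]
This proves (\ref{eqn:killed}).

For $n\geq s$ put $Z_n:=f_1(x_n)\prod_{i=s}^{n-1}\mathbf 1_{G_i^c}$. By (\ref{eqn:killed}), Lemma \ref{res:count} applies to the single interval $[s;t]$ with $\Delta_n:=\gamma a_n^2/M$. It yields
\[
\PP\left(\exists n\in[s;t]\,(Z_n=1)\right)\leq\EE[f_1(x_s)]+\gamma\leq\EE[\min\{1,X_s\}]+\gamma.
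\]
If $X_n\geq1$ for some $n\in[s;t]$ and none of $G_s,\ldots,G_{t-1}$ occurs, then $Z_n=1$. The proposition follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{freedman}
D. Freedman. Another note on the Borel-Cantelli lemma and the strong law, with the Poisson approximation as a by-product. \emph{Ann. Probab.} 1 (1973), 910--925.
\end{thebibliography}

\end{document}
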